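# Sharp Recovery Thresholds for Graduated Optimisation with Score-Based Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based generative models provide a family of smoothed regularisers, and graduated optimisation over this family is known to reach stationary points. We determine when it reaches the true image. Suppose that a prior on $\mathbb R^n$ gives mass $e^{-k}$ to a neighbourhood of the image, with $k$ small compared with $n$. Without further assumptions, the threshold is $n/2$ measurements. Above it, the graduated non-convexity flow recovers the image from random measurements and any initial value. Below it, a single prior with $k=O(\log n)$ defeats every forward operator, smoothing schedule and regularisation parameter. A query lower bound extends this barrier to solvers that never overshoot the data. More generally, the sharp threshold is $\lambda n/2$ for priors that tolerate blending with the true image in proportion $\lambda$. It follows that a mixup augmentation of any prior lowers the requirement to $\tilde O(\sqrt{kn})$.

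## 1 Introduction

A linear inverse problem asks for an image $x\in\mathbb R^n$ given data $y\approx Ax$, where $A\in\mathbb R^{m\times n}$. When $m<n$, the missing information has to come from a prior $\pi$. A score-based generative model (SGM) [1] gives access to Gaussian smoothings $p_t$ of $\pi$, and hence to the variational problems

$$\min_x\Big\{\tfrac12\|Ax-y\|^2-\alpha_t\log p_t(x)\Big\}.\tag{1}$$

For a compactly supported prior these are convex at large $t$. At small $t$ they can have many local minima.

Building on Kobler and Pock [2], Fernsel, Kereta and Denker [3] treat (1) by taking gradient steps while $t$ decreases. They prove that the limit points of their gradient-like variant are stationary. In computed tomography they observe good reconstructions that hardly depend on the initial value. Their theorem does not say whether the stationary point is near the true image, or how much data this takes.

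In this work we answer both questions, without log-concavity or a parametric form of the prior.

- We prove a global recovery theorem for the flow (Theorem 3.2). It involves a blending proportion $\lambda\in(0,1]$ and a dimension $d$ of the prior. For random measurements it requires $m\ge(1+\varepsilon)\lambda n/2$ and, up to a logarithm, $m\gtrsim d$. Neither condition can be removed.
- Every prior admits $\lambda=1$. The resulting threshold $n/2$ cannot be lowered by any design of the operator or the schedule (Theorem 3.5). Any efficient black-box solver that beats it must overshoot the data or query abnormally large inputs (Theorem 3.7).
- Every prior is arbitrarily close in total variation to one for which the same flow needs only $\tilde O(\sqrt{kn})$ measurements (Corollary 3.4).

All proofs are in the Appendix.

## 2 Background

### 2.1 Graduated Optimisation

Graduated optimisation [4] follows approximate minimisers of a family $F(\cdot,t)$ from an easy problem at $t_{\max}$ to the target $f=F(\cdot,t_{\min})$. Hazan, Levy and Shalev-Shwartz [5] obtain global convergence by assuming that successive minimisers lie in each other's regions of strong convexity. For problem (1), convergence to a global minimiser is known for log-concave priors [6, 7].

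In sparse recovery, continuation methods are analysed by showing that the iterates stay nearly sparse, so that a restricted eigenvalue condition applies along the path [8, 9]. Our proof follows this pattern. In place of sparsity it controls the free energy used in deterministic annealing [10].

### 2.2 Score-based Generative Models

Throughout, $\pi$ is a probability measure with finite second moment, and $p_t=\pi*\mathcal N(0,tI)$. We normalise the regulariser as

$$\mathcal R(x,t)=-\log\int e^{-\|x-u\|^2/2t}\,\pi(du)\ \ge 0,$$

which differs from $-\log p_t(x)$ by a function of $t$ alone. We set $F(x,t)=\frac12\|Ax-y\|^2+\alpha_t\mathcal R(x,t)$. The denoising posterior and the denoiser are

$$\mu_{x,t}(du)=e^{\mathcal R(x,t)-\|x-u\|^2/2t}\,\pi(du),\qquad D_t(x)=\int u\,\mu_{x,t}(du).\tag{2}$$

Differentiation gives $\nabla\log p_t(x)=(D_t(x)-x)/t$ and $\nabla^2\mathcal R=I/t-\operatorname{Cov}(\mu_{x,t})/t^2$.

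Posterior sampling recovers an image from a number of Gaussian measurements proportional to the covering entropy of the prior [11], but it is intractable for general operators [12]. Efficient recovery is known for particular models. Leong and Traonmilin [13] interpret denoisers as approximate projections, and obtain guarantees for uniform priors on convex sets and for low-rank Gaussian mixtures. Lee, Xu and Chi [14] show that annealed Langevin dynamics on (1) needs a nearly optimal number of measurements for the Bernoulli–Gaussian prior. We know of no earlier result that determines the number of measurements needed by descent on (1) for general priors.

## 3 Methods

### 3.1 Graduated Non-convexity Flow

We scale the operator so that $\|A\|\le1$, and take $\alpha_t=\beta t$ with $\beta\in(0,1]$. As in [2, 3], the flow makes one gradient step per smoothing level. We use a geometric schedule and a constant step size, and write $\hat s$ for the score model.

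**Algorithm 1 (graduated non-convexity flow).** Choose $x_1$, $t_1=t_{\max}>t_{\min}>0$ and $I\ge 2$. Define $\gamma$ by $(1+\gamma)^{I-1}=t_{\max}/t_{\min}$. For $i=1,\dots,I-1$:

1. Set $x_{i+1}=x_i-\frac1{1+\beta}\big(A^*(Ax_i-y)-\beta t_i\,\hat s(x_i,t_i)\big)$ and $t_{i+1}=t_i/(1+\gamma)$.
2. Optionally, replace $x_{i+1}$ by any point with a smaller value of $F(\cdot,t_{i+1})$.

The output is $x_I$. The optional step allows line searches, such as those made possible by the energy-based parametrisation in [3].

We always assume

$$L:=\log\frac{t_{\max}}{t_{\min}}\ge1,\qquad 2t_{\max}\ge\frac{\|Ax_1-y\|^2}{\beta}+\int\|x_1-u\|^2\,\pi(du).\tag{3}$$

Thus $x_1$ is arbitrary, and enters the results only through the logarithm $L$.

### 3.2 Contractible Priors

**Definition 3.1.** Let $\lambda\in(0,1]$, $d\ge1$ and $r\ge0$. The prior $\pi$ is *$(\lambda,d,r)$-contractible to $x^*$* if there is a random vector $Z$, independent of $U\sim\pi$, with $\mathbb EZ=x^*$ and $\mathbb E\|Z-x^*\|^2\le r^2$, such that

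$$\operatorname{Law}\big((1-\lambda)U+\lambda Z\big)\le e^{\lambda d}\,\pi\quad\text{as measures.}$$

In words, blending a plausible image with $x^*$ in proportion $\lambda$ costs at most a factor $e^{\lambda d}$ in probability. This is the measure contraction property of Ohta [15] and Sturm [16], weakened to one ratio and one randomised centre.

The definition covers two extreme cases. A log-concave density $p$ on a $D$-dimensional subspace is contractible for every $\lambda\le\frac12$, with $r=0$ and $d=2D+\log(\|p\|_\infty/p(x^*))$. An arbitrary prior is contractible with $\lambda=1$, by letting $Z$ be a sample conditioned to lie in a small ball.

**Theorem 3.2 (global recovery).** Let $\pi$ be $(\lambda,d,r)$-contractible to $x^*$, and let $\|Ax^*-y\|\le\delta$. Let $\rho\in(0,1]$ and $\theta\in(0,1)$ satisfy

$$(1+\beta)\lambda\le2(1-\theta)\rho.\tag{4}$$

For some $\omega\ge0$, put $\eta^2=\delta^2/\beta+\omega^2+\lambda r^2$ and $M=320\,\theta^{-2}(dL+\eta^2/t_{\min})$, and assume

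$$\pi\big\{u:\ \sqrt\rho\,\|u-x^*\|>\|A(u-x^*)\|+\omega\big\}\le e^{-2M}.\tag{5}$$

Run Algorithm 1 with $\gamma\le\beta\rho\theta^2/250$, and suppose that $\|\hat s(x_i,t_i)-\nabla\log p_{t_i}(x_i)\|^2\le\gamma d/(\beta t_i)$ for all $i<I$. Then every $x$ with $f(x)\le f(x_I)$ satisfies

$$\|x-x^*\|\le\frac{80}{\theta}\sqrt{\frac{\eta^2+t_{\min}\,dL}{\rho}}.$$

The bound holds for $x_I$ and for every global minimiser of $f$. It also holds for every point that a descent method on $f$ reaches from $x_I$, including the limit points of the gradient-like method of [3].

Condition (5) is a version of the set-restricted eigenvalue condition of [17]. It is anchored at $x^*$ and may fail on a set of small prior mass, so priors with full support are allowed. The constant $\rho$ may be arbitrarily small if $\lambda$ is. Comparing with a short step towards the target is an idea from the analysis of Frank–Wolfe methods. Enlarging a model in order to tolerate poor conditioning also appears in hard thresholding [18].

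### 3.3 Random Measurements

We call $A$ *random* if its rows are an orthonormal basis of a uniformly distributed $m$-dimensional subspace. This is a Gaussian matrix after whitening. From now on the scores are exact unless stated otherwise.

**Corollary 3.3.** For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. Let $\pi$ be $(\lambda,d,r)$-contractible to $x^*$ with $r>0$, and let $A$ be random. Set $\beta=\varepsilon/8$ and $t_{\min}=C_\varepsilon r^2/n$. Suppose that

$$m\ge(1+\varepsilon)\frac{\lambda n}{2},\qquad m\ge C_\varepsilon\,dL,\qquad I\ge C_\varepsilon\frac nmL.\tag{6}$$

Then, with probability at least $1-e^{-\varepsilon^2m/128}$, Algorithm 1 gives $\|x_I-x^*\|\le C_\varepsilon r$ for all $y$ with $\|Ax^*-y\|\le3r\sqrt{m/n}$ and all $x_1$ satisfying (3).

Any data distribution $\nu$ can be made contractible at a prescribed $\lambda$ by an iterated form of mixup [19]. Fix $q\in(0,1)$ and draw $U\sim\nu$. With probability $1-q$, stop. Otherwise replace $U$ by $(1-\lambda)U+\lambda X$ with a fresh $X\sim\nu$, and repeat. We denote the law of the result by $\nu_{\lambda,q}$. Its total variation distance from $\nu$ is at most $q$.

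**Corollary 3.4 (arbitrary data distributions).** Let $\nu$ have finite second moment and give mass at least $e^{-k}$, $k\ge1$, to the ball of radius $r$ around $x^\dagger$. Let $A$ be random and $\|Ax^\dagger-y\|\le r\sqrt{m/n}$. Choose $\beta$, $t_{\min}$ and $I$ as in Corollary 3.3. Then $\|x_I-x^\dagger\|\le(C_\varepsilon+1)r$ with probability at least $1-2e^{-\varepsilon^2m/128}$ in each of the following cases:

(a) $\pi=\nu$ and $m\ge\max\{(1+\varepsilon)n/2,\ C_\varepsilon kL\}$;

(b) $\pi=\nu_{\lambda,q}$ with $\lambda=m/n$, $\varepsilon=1$, and $m\ge\sqrt{C_1\,(k+\log(1/q))\,nL}$.

If $N$ balls of radius $r/2$ cover the support of $\nu$, then a sample $x^\dagger\sim\nu$ satisfies the mass condition with $e^{-k}=p/N$, except with probability $p$. So $k$ plays the role of an intrinsic dimension.

### 3.4 Lower Bounds

In this subsection $y=Ax^*$ and $A$ is arbitrary. Let $P$ be the orthogonal projection onto its row space, so that $A^+y=Px^*$.

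A *stable step* is a map $x\mapsto x-h\nabla_xF(x,t)$ with any $t>0$, any $\alpha_t>0$ and $0\le h\le(\|A\|^2+\alpha_t/t)^{-1}$. Step 1 of Algorithm 1 is stable. A *trap* is a closed set that contains $0$ and $A^+y$ and is mapped into itself by every stable step.

Whenever $F(\cdot,t)$ is strongly convex, stable steps converge to its minimiser, so every trap contains this minimiser. Graduated optimisation by stable steps, started at the convex stage, therefore never leaves a trap. This holds for any number of iterations, and for adaptive or non-monotone choices of $t$ and $\alpha_t$.

**Theorem 3.5 (half of the dimension is necessary).** Let $\varepsilon\in(0,1)$ and $n\ge n_0(\varepsilon)$. There is a prior $\pi$, with mass $1/n$ at the origin and the rest spread equally over $n^4$ unit vectors, such that the following holds for **every** $A$ of rank $m\le(1-\varepsilon)n/2$. With probability at least $1-17/(\varepsilon^2n)$ over $x^*\sim\pi$, there is a trap on which $\|x-x^*\|\ge\frac12$ and $\|D_t(x)\|\le\varepsilon$ for all $t$.

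For this prior, exhaustive search recovers $x^*$ stably from $O(\log n)$ random measurements. Together with Corollary 3.4(a), the theorem places the threshold for graduated optimisation at $n/2$. The constant $\frac12$ is also sharp for every other $\lambda$.

**Proposition 3.6.** Let $\lambda\in(0,1]$ and $\varepsilon\in(0,1)$.

(a) For each unit vector $x^*$ there is a prior, $(\lambda,d,0)$-contractible to $x^*$ with $d=\lambda^{-1}\log\frac4{\varepsilon\lambda}$, such that every $A$ with $\|Px^*\|^2\le(1-\frac\varepsilon2)\frac\lambda2$ has a trap at distance at least $\frac12$ from $x^*$. A random $A$ with $m\le(1-\varepsilon)\lambda n/2$ has this property with probability tending to one as $n\to\infty$.

(b) Let $\lambda\le\frac12$ and let $d\le2n$ be a positive even integer. There is a prior on the unit ball, $(\lambda,d,0)$-contractible to each point of its support, for which every estimator based on $m\le d/4$ linear measurements has mean squared error at least $\frac16$.

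One might hope to escape by adding noise, restarting or running many particles. To address this, we consider general algorithms.

Draw $v_1,\dots,v_N$ independently and uniformly from the unit sphere. Let $\pi$ have mass $N^{-1/4}$ at the origin and equal masses at the $v_j$, and put $x^*=v_1$. An algorithm knows $A$ and $y$, may be randomised, and learns about $\pi$ through adaptive queries $(z,t)$. A query returns $(D_t(z),\mathcal R(z,t))$ plus fresh Gaussian noise with standard deviation $N^{-1/4}$ in each entry. Given $\varepsilon\in(0,1)$ and $B\ge1$, we call a query *tame* if

$$\|z\|^2\le B^2(1+nt)\qquad\text{and}\qquad\langle z,A^+y\rangle\le\frac{1-\varepsilon}2+\frac t8\log N.\tag{7}$$

**Theorem 3.7 (overshooting is necessary).** Let $A$ be fixed, of rank $1\le m\le n/2$, and let $2\le N\le e^{\varepsilon n}$. For any algorithm with at most $T$ queries and output $\hat x$,

$$\mathbb P\big(\text{all queries are tame and }\|\hat x-x^*\|\le\tfrac13\big)\le2T\,N^{-\varepsilon/(32B^2)}+2e^{-n/32}.$$

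The first condition in (7) says that $z$ is not much larger than a sample of $p_t$. To interpret the second, note that $\|A^+y\|^2\approx m/n$. Take $z=cA^+y+w+\sqrt t\,g$, where $Aw=0$ and $g$ is a fresh standard Gaussian vector. If $c\|A^+y\|^2\le\frac12-\varepsilon$, the condition fails with probability at most $N^{-\varepsilon/8}$, because $\frac\varepsilon2+\frac t8\log N\ge\frac12\sqrt{\varepsilon t\log N}$.

Samplers that overwrite the measured component with noisy data [1, 20] have $c=1$. With $N=e^k$, queries of this form and size must either number $e^{\Omega(k)}$ or amplify the data by about $n/(2m)$. Hidden random codebooks have also been used for lower bounds on unconditional sampling [21].

## 4 Examples

### 4.1 Toy Examples

**Sparse binary images.** Let the pixels be independent Bernoulli variables with mean $s/n$, where $s=n^{1/3}$. Let $A$ be random with $m/n\to c\in(0,1)$, and let the data be exact. With probability tending to one, the following holds.

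- If $c>\frac12$, rounding the output of Algorithm 1 gives $x^*$ exactly.
- If $c<\frac12$, there is a trap whose points all round to the zero image.

Thus the transition at $n/2$ also occurs for a natural prior, on which $\ell^1$ minimisation needs only $O(s\log n)$ measurements.

**The role of graduation.** Let $\pi=\frac12\delta_{x^*}+\frac12\mathcal N(0,I)$ with $\|x^*\|=1$. Let $A$ be random with $m=\lceil3n/4\rceil$, and take $y=Ax^*$ and $t_{\min}=n^{-2}$. With probability tending to one, Corollary 3.3 gives an error of $O(n^{-1/2})$, although $f$ has a local minimiser at distance at least $\frac13$ from $x^*$. So Theorem 3.2 applies to objectives with spurious minima, and shows that the flow avoids them.

### 4.2 Computed Tomography

Theorem 3.2 is deterministic and applies to a discretised Radon transform. Let $\pi$ have bounded support, and define

$$\Delta(\rho)=\sup\big\{\|u-x^*\|:\ u\in\operatorname{supp}\pi,\ \|A(u-x^*)\|^2<\rho\|u-x^*\|^2\big\},$$

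with $\sup\emptyset=0$. For $\omega=\sqrt\rho\,\Delta(\rho)$, the set in (5) has mass zero. As $t_{\min}\to0$, the error bound becomes $O\big(\theta^{-1}(\Delta(\rho)+r+\delta/\sqrt{\beta\rho})\big)$.

Suppose that $A$ has been whitened, so that $A^*A=P$, and take $\lambda=1$. Any $\rho>\frac12$ is then admissible for small $\beta$ and $\theta$. The error is governed by those plausible images whose difference from $x^*$ has at most about half of its energy in the measured subspace.

Conversely, suppose that $u-x^*$ has less than half of its energy there. After a shift and a rescaling, Proposition 3.6(a) gives a prior on $\{u,x^*\}$ for which the flow from the convex stage keeps an error of at least $\|u-x^*\|/2$. For graduated optimisation, the $45^\circ$ cone around $\ker A$ thus plays the role that $\ker A$ plays for uniqueness.

Sparse-angle tomography measures coarse structures well. This suggests an explanation for the results in [3], although we have not computed $\Delta(\rho)$ for their datasets.

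## 5 Discussion

The threshold has a geometric reading. Suppose that the denoiser currently returns $u$. Enforcing the data moves this point to $u+P(x^*-u)$, which advances about a fraction $m/n$ of the way to $x^*$. The next plausible image in that direction may lie a fraction $\lambda$ along the way, and the denoiser is only sure to switch to it beyond the midpoint. This gives $m/n>\lambda/2$.

The same factor two appears in the restricted condition number required by projected gradient descent with exact projections [22, 23]. There it can be offset by a longer step, and methods such as [13, 24] allow steps of order $n/m$. In (1), no choice of $\alpha_t$ has this effect, since even $\alpha_t\to0$ only enforces the data.

The results have the following limits.

- The thresholds are worst-case statements over classes of priors. Individual priors can behave better, as in [14]. We do not know whether $\sqrt{kn}$ is optimal for the mixup priors $\nu_{\lambda,q}$.
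- Theorem 3.2 needs accurate scores at the iterates, which a small score matching loss does not guarantee. This matters in Corollary 3.4(b), where the gain comes from blends of low probability. We have not tested it with trained networks.
- Apart from the factor $\frac12$, the constants are not optimised.

## 6 Conclusion

Graduated optimisation with a score-based prior recovers the true image from any initial value once the sampling ratio exceeds $\lambda/2$ and the measurements exceed the dimension of the prior by a logarithmic factor. The ratio is sharp. For general priors it equals one half, however small the intrinsic dimension, and blending the training images makes it vanish. Whether trained SGMs are accurate enough on such blends remains open.

## Appendix

We use two standard facts. For a random $A$ and a fixed $v\ne0$, [25, Lemma 2.2] gives

$$\mathbb P\Big(\|Av\|^2\le(1-s)\tfrac mn\|v\|^2\Big)\le e^{-s^2m/4},\qquad\mathbb P\Big(\|Av\|^2\ge2\tfrac mn\|v\|^2\Big)\le e^{-m/7},\tag{8}$$

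for $0<s<1$. The same bounds hold for a fixed projection of rank $m$ and a uniformly random direction $v$. If $v$ is uniform on the unit sphere of $\mathbb R^D$, then by [26], for $z\neq0$ and $s>0$,

$$\mathbb P(\langle z,v\rangle\ge s)\le e^{-Ds^2/(2\|z\|^2)}.\tag{9}$$

### Proof of Theorem 3.2

Put $\Phi(x,t)=F(x,t)/(\beta t)$. We show by induction that $\Phi(x_i,t_i)\le M$.

In Steps 1–4 we fix $(x,t)$ with $\Phi(x,t)\le M$, and write $\mu=\mu_{x,t}$ and

$$a=\|Ax-y\|,\qquad b^2=\mathbb E_\mu\|u-x\|^2,\qquad c^2=\mathbb E_\mu\|u-x^*\|^2,\qquad\sigma^2=td+\eta^2.$$

Define the quadratic function

$$W_\mu(x')=\|Ax'-y\|^2/\beta+\mathbb E_\mu\|u-x'\|^2,$$

and set

$$W=W_\mu(x)=\frac{a^2}\beta+b^2,\qquad G=\tfrac12\nabla W_\mu(x)=\frac{A^*(Ax-y)}\beta+x-D_t(x).$$

Jensen's inequality gives, for all $x'$ and $t'$,

$$\Phi(x',t')\le\frac{W_\mu(x')}{2t'}+\mathrm{KL}(\mu\|\pi).\tag{10}$$

By (2), equality holds at $(x,t)$. In particular $W\le2tM$.

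**Step 1: the contraction inequality.** Integrate $e^{\mathcal R(x,t)-\|x-\cdot\|^2/2t}$ against both measures in Definition 3.1. With $u\sim\mu$ independent of $Z$, this gives

$$\mathbb E\exp\Big(\frac{2\lambda\langle x-u,Z-u\rangle-\lambda^2\|Z-u\|^2}{2t}\Big)\le e^{\lambda d}.$$

We have $\mathbb E\|Z-u\|^2\le c^2+r^2$, so Jensen's inequality yields

$$\mathbb E_\mu\langle x-u,x^*-u\rangle\le td+\tfrac\lambda2(c^2+r^2).$$

The left-hand side equals

$$b^2+\langle x-D_t(x),x^*-x\rangle=b^2+\langle G,x^*-x\rangle+\tfrac1\beta\langle Ax-y,Ax-Ax^*\rangle.$$

The last term is at least $(a^2-a\delta)/\beta$, and $a\delta/\beta\le\sigma\sqrt W$. Hence

$$W\le\tfrac\lambda2c^2+\sigma^2+\sigma\sqrt W+\|G\|\,\|x-x^*\|.\tag{11}$$

**Step 2: stability.** Let $\mathcal B$ be the set in (5), and let $\tau=\theta/16$. Since $\mathcal R(x,t)\le\Phi(x,t)\le M$,

$$e^{\mathcal R(x,t)}\pi(\mathcal B)\le e^{-M}\le1/M\le\tau^2.$$

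By (2) and the bound $se^{-s/2t}\le t$, it follows that $\mu(\mathcal B)\le\tau^2$ and $\mathbb E_\mu[\|u-x\|^2\mathbf 1_{\mathcal B}]\le\tau^2t$. Also $\|x-x^*\|\le b+c$. Therefore

$$\big(\mathbb E_\mu[\|u-x^*\|^2\mathbf 1_{\mathcal B}]\big)^{1/2}\le\tau(\sqrt t+b+c).$$

For $u\notin\mathcal B$, the bound $\|A\|\le1$ gives $\sqrt\rho\,\|u-x^*\|\le\|u-x\|+a+\delta+\omega$. We combine the two parts by Minkowski's inequality and use $\rho\le1$:

$$(1-\tau)\sqrt\rho\,c\le(1+\tau)(a+b)+\delta+\omega+\tau\sqrt t.$$

By Cauchy–Schwarz, $a+b\le\sqrt{(1+\beta)W}$ and $\delta+\omega+\tau\sqrt t\le\sqrt3\,\sigma$. With $\kappa=\frac{1+\tau}{1-\tau}\le1+\frac{2\theta}{15}$ we obtain

$$\sqrt\rho\,c\le\kappa\sqrt{(1+\beta)W}+2\sigma,\qquad\sqrt\rho\,\|x-x^*\|\le b+\sqrt\rho\,c\le3\sqrt W+2\sigma.\tag{12}$$

**Step 3: a gradient inequality.** We have $(1-\theta)\kappa^2\le1-\theta/2$ and $(1-\theta)\kappa\le1$. So (4) and (12) give

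$$\tfrac\lambda2c^2\le(1-\theta)\big(\kappa\sqrt W+2\sigma\big)^2\le\big(1-\tfrac\theta2\big)W+4\sigma\sqrt W+4\sigma^2.$$

Inserting this and (12) into (11) yields

$$\tfrac\theta2W\le5\sigma^2+5\sigma\sqrt W+\rho^{-1/2}\|G\|\big(3\sqrt W+2\sigma\big).$$

If $\sigma<\theta\sqrt W/25$, this implies $0.292\,\theta W\le3.08\,\rho^{-1/2}\|G\|\sqrt W$. Hence in all cases

$$W\le\max\Big\{\frac{625\,\sigma^2}{\theta^2},\ \frac{125\,\|G\|^2}{\rho\theta^2}\Big\}.$$

Put $h=\beta/(1+\beta)\ge\beta/2$. The assumption on $\gamma$ now gives

$$\gamma W\le h\|G\|^2+625\,\gamma\sigma^2/\theta^2.\tag{13}$$

**Step 4: one iteration.** Let $(x,t)=(x_i,t_i)$. The gradient step is $x^+=x-h(G+\xi)$, where $\xi=t(\nabla\log p_t(x)-\hat s(x,t))$ satisfies $h\|\xi\|^2\le\gamma dt$. Since $\nabla^2W_\mu\preceq(2/h)I$,

$$W_\mu(x^+)\le W-2h\langle G,G+\xi\rangle+h\|G+\xi\|^2=W-h\|G\|^2+h\|\xi\|^2.$$

The optional step can only decrease $\Phi(\cdot,t_{i+1})$. By (10) and (13),

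$$\Phi(x_{i+1},t_{i+1})-\Phi(x_i,t_i)\le\frac{(1+\gamma)W_\mu(x^+)-W}{2t_i}\le\frac{314\,\gamma}{\theta^2}\Big(d+\frac{\eta^2}{t_i}\Big).\tag{14}$$

**Step 5: summation.** Jensen's inequality and (3) give $\Phi(x_1,t_1)\le1$. Moreover

$$\gamma(I-1)\le(1+\gamma)L,\qquad\sum_{i<I}\frac\gamma{t_i}=\frac1{t_{\min}}-\frac1{t_{\max}}.$$

Suppose that $\Phi(x_j,t_j)\le M$ for all $j\le i$, where $i<I$. We sum (14) over these $j$ and use $\gamma\le1/250$ and $dL\ge1$:

$$\Phi(x_{i+1},t_{i+1})\le1+316\,\theta^{-2}\big(dL+\eta^2/t_{\min}\big)\le M.$$

This completes the induction.

Finally, if $f(x)\le f(x_I)$, then $\Phi(x,t_{\min})\le M$. So (12) applies with $W\le2t_{\min}M$ and $\sigma^2\le t_{\min}M/320$. This gives $\|x-x^*\|\le4.4\sqrt{t_{\min}M/\rho}$, and $4.4\sqrt{320}<80$. ∎

### Proof of Corollaries 3.3 and 3.4

Take $C_\varepsilon=10^8\varepsilon^{-5}$, $\theta=\varepsilon/4$, $\rho=(1-\varepsilon/4)m/n$, $\omega=0$ and $\delta=3r\sqrt{m/n}$. Condition (4) follows from (6), because $(1+\varepsilon)(1-\varepsilon/4)^2\ge1+\varepsilon/8$. The bound on $I$ gives $\gamma\le4m/(C_\varepsilon n)\le\beta\rho\theta^2/250$.

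Since $\lambda\le2m/n$ and $t_{\min}dL\le r^2m/n$, we have

$$\eta^2+t_{\min}dL\le\frac{75\,r^2m}{\varepsilon n},\qquad M\le\frac{384000\,m}{\varepsilon^3C_\varepsilon}\le\frac{\varepsilon^2m}{256}.$$

By (8) and Fubini's theorem, the set $\mathcal B$ in (5) satisfies $\mathbb E_A\,\pi(\mathcal B)\le e^{-\varepsilon^2m/64}$. By Markov's inequality, $\pi(\mathcal B)\le e^{-\varepsilon^2m/128}\le e^{-2M}$ except with probability $e^{-\varepsilon^2m/128}$. This event does not depend on $y$ or $x_1$. Theorem 3.2 then bounds the error by $3200\,\varepsilon^{-3/2}r$, which proves Corollary 3.3.

For Corollary 3.4, let $Z$ have the law $\nu$ conditioned on the ball, and put $x^*=\mathbb EZ$. Then

$$\operatorname{Law}(Z)\le e^k\nu,\qquad\|x^*-x^\dagger\|\le r,\qquad\mathbb E\|Z-x^*\|^2\le r^2.$$

So $\nu$ is $(1,k,r)$-contractible to $x^*$, which covers case (a).

In case (b), the construction gives $\pi=(1-q)\nu+q\operatorname{Law}((1-\lambda)U+\lambda X)$ for independent $U\sim\pi$ and $X\sim\nu$. Hence

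$$\operatorname{Law}\big((1-\lambda)U+\lambda Z\big)\le e^kq^{-1}\pi.$$

So $\pi$ is contractible with $d=(k+\log(1/q))/\lambda$. For $\lambda=m/n$ and $\varepsilon=1$, the hypothesis on $m$ gives (6).

In both cases, (8) shows that $\|Ax^*-y\|\le(1+\sqrt2)r\sqrt{m/n}$ except with probability $e^{-m/7}$. Corollary 3.3 now applies. ∎

### Construction of Traps

Let $H=A^*A$. Let $\mathcal C$ be the set of vectors $\varphi(H)x^*$, where $\varphi$ maps the eigenvalues of $H$ into $[0,1]$ and $\varphi(0)=0$. This set is compact and contains $0$ and $Px^*$. Since $0\preceq\varphi(H)\preceq P$,

$$\|z\|^2\le\langle z,x^*\rangle\le\|Px^*\|^2\qquad\text{for all }z\in\mathcal C.\tag{15}$$

**Lemma A.1.** Let $\mathcal T$ be the set of points at distance at most $\zeta$ from $\mathcal C$. If $\|D_t(z)\|\le\zeta$ for all $z\in\mathcal T$ and $t>0$, then $\mathcal T$ is a trap.

*Proof.* Let $x=\varphi(H)x^*+\xi$ with $\|\xi\|\le\zeta$. For a stable step put $\beta'=\alpha_t/t$ and $S=(1-h\beta')I-hH$, so that $0\preceq S\preceq(1-h\beta')I$. Then

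$$x-h\nabla_xF(x,t)=\big(S\varphi(H)+hH\big)x^*+\big(S\xi+h\beta'D_t(x)\big).$$

The function $s\mapsto(1-h\beta'-hs)\varphi(s)+hs$ vanishes at $0$ and maps the eigenvalues of $H$ into $[0,1]$. So the first term lies in $\mathcal C$. The second has norm at most $(1-h\beta')\zeta+h\beta'\zeta=\zeta$. ∎

### Proof of Theorem 3.5

**The atoms.** Draw $N=n^4$ vectors $v_j$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality and a union bound, except with probability $n^{-4}$,

$$|\langle v_i,v_j\rangle|\le c_n:=5\sqrt{\log n/n}\qquad\text{for all }i\ne j.$$

The tensor $E=\frac1N\sum_jv_j^{\otimes4}-\mathbb Ev_1^{\otimes4}$ satisfies $\mathbb E\|E\|_F^2\le1/N$. So $\|E\|_F\le2/n^2$ with probability at least $\frac34$. We fix vectors with both properties. This choice does not depend on $A$.

**Most atoms are poorly measured.** Given $A$, let $K=P-\frac mnI$. Then $\operatorname{tr}K=0$ and $\|K\|_F^2\le n/4$. For $v$ uniform on $\{\pm n^{-1/2}\}^n$, we have $\mathbb E\langle v,Kv\rangle^2=2n^{-2}\sum_{i\ne j}K_{ij}^2$. Therefore

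$$\frac1N\sum_j\Big(\|Pv_j\|^2-\frac mn\Big)^2\le\Big(\frac2{n^2}+\|E\|_F\Big)\|K\|_F^2\le\frac1n.$$

By Markov's inequality, except with probability $1/n+16/(\varepsilon^2n)$, the image $x^*$ is one of the $v_j$ and $\|Px^*\|^2\le\frac12-\frac\varepsilon4$. Assume this from now on.

**The trap.** Let $z\in\mathcal C$ and $w=\langle z,x^*\rangle$. By (15), $0\le w\le\frac12-\frac\varepsilon4$ and

$$\|z-wx^*\|\le\sqrt{w(1-w)}\le\tfrac12-\tfrac{\varepsilon^2}{16}.$$

Hence $\langle z,v_j\rangle\le\frac12-\frac{\varepsilon^2}{16}+c_n$ for all $j$, including the index of $x^*$.

Put $\zeta=\sqrt{c_n+n^{-3}}$, and take $n$ so large that $c_n+\zeta\le\varepsilon^2/16$. Then $\langle z,v_j\rangle\le\frac12$ for all $z\in\mathcal T$ and all $j$. In particular $\|z-x^*\|\ge\frac12$ on $\mathcal T$. Comparison with the atom at the origin bounds the posterior weights:

$$w_j:=\mu_{z,t}(\{v_j\})\le\frac{\pi(\{v_j\})}{\pi(\{0\})}\,e^{(\langle z,v_j\rangle-1/2)/t}\le n^{-3}.$$

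Thus $\|D_t(z)\|^2\le\sum_jw_j^2+c_n\le\zeta^2$, and Lemma A.1 applies. ∎

*Remark.* The tomography experiments in [3] use a variance-preserving process. It scales the image by some $s\in(0,1)$ and adds noise of variance $1-s^2$. The exponential factor above is then at most $\exp\frac{s(1-s)}{2(1-s^2)}\le e^{1/4}$. So the same construction gives a trap for that process, with $\zeta^2=c_n+2n^{-3}$.

### Proof of Proposition 3.6

(a) Let $q=\varepsilon\lambda/4$, $u_0=0$ and $u_{j+1}=(1-\lambda)u_j+\lambda x^*$. Take $\pi=(1-q)\sum_{j\ge0}q^j\delta_{u_j}$. Blending with $Z=x^*$ shifts the index by one, so the resulting law is at most $\pi/q=e^{\lambda d}\pi$.

Let $\zeta=q$. By (15), $\langle z,x^*\rangle\le\lambda/2$ on $\mathcal T$, and so $\|z-x^*\|\ge\frac12$. Each non-zero atom has the form $sx^*$ with $\lambda\le s\le1$, and is therefore no closer to $z$ than the origin. The posterior mass of these atoms is thus at most their prior mass $q$. Hence $\|D_t(z)\|\le\zeta$, and Lemma A.1 applies.

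For a random $A$, the variable $\|Px^*\|^2$ has mean $m/n$ and variance at most $1/n$. Chebyshev's inequality gives the last claim.

(b) Let $\pi$ be uniform on the unit ball of a subspace $V$ of dimension $D=d/2$. Blending with a point of the ball gives a law that is at most $(1-\lambda)^{-D}\pi\le e^{\lambda d}\pi$.

Reversing the sign of the component of $x^*$ in $V\cap\ker A$ preserves both $\pi$ and $y$. So the mean squared error of any estimator is at least the second moment of this component. That moment is at least $(D-m)/(D+2)\ge\frac16$. ∎

### Proof of Theorem 3.7

Tameness can be checked from $A$ and $y$. We may therefore assume that the algorithm stops and fails instead of making a query that is not tame.

Consider an auxiliary run with the same $y$, in which $D_t$ and $\mathcal R$ are computed from $\pi$ with the atom $v_1$ deleted and without renormalising. Let $Q=I-P$. Conditionally on $y$ and the whole auxiliary run, $Qv_1$ is uniform on a sphere of radius at most $1$ in $\ker A$. This space has dimension at least $n/2$.

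Let $(z,t)$ be a query of the auxiliary run, and put $s=\frac\varepsilon2+\frac t8\log N$. Since $\log N\le\varepsilon n$, we have $ns^2\ge\frac\varepsilon8(1+nt)\log N$. By (7) and (9),

$$\mathbb P(\langle z,Qv_1\rangle>s)\le N^{-\varepsilon/(32B^2)}.$$

Outside this event, (7) gives $\langle z,v_1\rangle\le\frac12+\frac t4\log N$. Under the full prior, the posterior weight of $v_1$ divided by that of the origin is then at most

$$N^{-3/4}e^{(\langle z,v_1\rangle-1/2)/t}\le N^{-1/2}.$$

Deleting $v_1$ therefore changes $D_t(z)$ by at most $2N^{-1/2}$ and $\mathcal R(z,t)$ by at most $N^{-1/2}$. The two noisy answers have total variation distance at most $\sqrt{5/(2\pi)}\,N^{-1/4}\le N^{-1/4}$.

Conditionally on all the atoms, couple the true and auxiliary runs maximally at each query, using the same internal randomness. They differ with probability at most

$$T\big(N^{-\varepsilon/(32B^2)}+N^{-1/4}\big)\le2TN^{-\varepsilon/(32B^2)}.$$

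It remains to bound the success probability of the auxiliary run. By (8), $\|Qv_1\|\ge\frac12$ except with probability $e^{-n/32}$. By (9), $\langle Q\hat x,Qv_1\rangle\le\|Q\hat x\|\|Qv_1\|/\sqrt2$ except with probability $e^{-n/8}$. On these two events,

$$\|\hat x-v_1\|\ge\|Q\hat x-Qv_1\|\ge\|Qv_1\|/\sqrt2>\tfrac13.\qquad∎$$

### Details for Section 4.1

All statements below hold with probability tending to one.

**Binary images.** The image has between $s/2$ and $2s$ non-zero pixels, so $-\log\pi(\{x^*\})=O(s\log n)$. If $c>\frac12$, apply Corollary 3.4(a) with a small fixed $\varepsilon$, $r=1/n$ and any polynomially bounded $x_1$. Then we can take $L=O(\log n)$, and the error is $O(1/n)$.

If $c<\frac12$, write $Px^*=wx^*+z_\perp$ with $z_\perp\perp x^*$. Then $w\to c$, and $z_\perp$ has a uniformly distributed direction in the orthogonal complement of $x^*$ and norm at most $\sqrt{2s}$. By (9), $\|z_\perp\|_\infty\to0$.

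The set $\mathcal C$ is the segment from $0$ to $Px^*$. With $\zeta=s/\sqrt n\to0$, every coordinate of every $z\in\mathcal T$ is therefore less than $\frac12$ in absolute value. The posterior odds of pixel $j$ are its prior odds times $e^{(z_j-1/2)/t}\le1$. So each coordinate of $D_t(z)$ lies in $[0,s/n]$, which gives $\|D_t(z)\|\le\zeta$. Lemma A.1 applies.

**The spurious minimiser.** Here $\|Px^*-x^*\|\to\frac12$. Hence $\|x-x^*\|\ge\frac13$ on the ball of radius $\frac1{10}$ around $Px^*$. For $t=n^{-2}$, the contribution of the atom to $p_t$ on this ball is at most $\exp(-n^2/18+O(n\log n))$ times that of the Gaussian.

So, up to a constant and an error $o(\alpha_t)$, the function $f$ agrees on the ball with

$$\tfrac12\|Ax-y\|^2+\frac{\alpha_t\|x\|^2}{2(1+t)}.$$

This quadratic is $\frac{\alpha_t}{1+t}$-strongly convex, and its minimiser is within $O(t)$ of $Px^*$. Therefore $f$ attains its minimum over the ball at an interior point, which is a local minimiser. ∎
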